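# Differentiating Before or After Conditioning: Variance Exponents of Scrambled Nets on Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution sensitivity can be estimated by conditioning and then differentiating (SPA), or by applying the generalized likelihood ratio method and then conditioning (CGLR). We determine how this order affects the variance under a scrambled net of $m$ points when the output is built from longest paths in a fixed acyclic network. Arc lengths are independent with rapidly decaying densities, deterministic arcs form a forest, and the likelihood ratio weight and the distribution functions of the integrated activities are smooth.

Let $\alpha_0$ and $\alpha_1$ be the minima of $(r+2)/p$ and $r/p$ over 2-connected subnetworks with one source and one sink, where $r$ is the cycle rank and $p$ is the number of random arcs. If the relevant exponent is below one and explicit nondegeneracy conditions hold, the variance has order $m^{-1-\alpha_0}$ for CGLR, and $m^{-1-\alpha_1}$ for SPA with respect to a parameter of the simulated arcs. These orders hold up to a logarithmic factor, which is absent when the minimizer is unique. We also prove that $2\alpha_1<\alpha_0\le3\alpha_1$. For the ten-customer queue of Peng, Fu, Hu, L'Ecuyer and Tuffin, the exact orders are $m^{-19/16}$ and $m^{-17/16}$.

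## 1 Introduction

The sample performance $\mathbf 1\{Y\le z\}$ cannot be differentiated usefully along a sample path. Smoothed perturbation analysis (SPA) first integrates out some inputs and then differentiates [1]. The generalized likelihood ratio (GLR) method multiplies the indicator by a weight [14]. Peng et al. [15] reduce the variance of GLR by integrating out an input afterward, which gives conditional GLR (CGLR). They run both CGLR and SPA with randomized quasi-Monte Carlo (RQMC). At the sample size they use, the two are comparable on an activity network, while CGLR has the smaller variance over part of the range in a queue.

This suggests a question. *Does the order of conditioning and differentiation change the RQMC convergence rate, and what determines that rate?*

Existing theory does not decide it. Preintegration gives a smooth integrand when the function inside the indicator is smooth [2]. A longest-path length is not smooth, and its kinks survive the conditioning. For discontinuous integrands in dimension $d$, He and Wang [4] bound the variance by $O(m^{-1-1/(2d-1)+\epsilon})$, and by $O(m^{-1-1/d})$ for indicators, with improvements for partly axis-parallel discontinuities. He [3] and Liu [9] also allow singularities at the boundary of the cube. For a kinked function of a project completion time, the bound obtained in [5] is $o(1/m)$. The exponents of conditional density estimators on networks are estimated numerically in [7], [8]. Upper bounds alone cannot show that one estimator converges faster than another.

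In this work, we prove upper and lower bounds with the same exponent and identify that exponent as a graph invariant. The rate for CGLR cannot be read off from the individual kinks. A tie among many paths has high codimension, but it couples more inputs than a tie between two paths, and it can dominate the variance. The lower bound holds for every base 2 net with a fixed quality parameter. To our knowledge, these exponents and their comparison are new.

The proofs start from Owen's variance formula [11]. The upper bound combines a product estimate for the Fourier transform of a function of longest paths with power counting over nested subgraphs. The latter idea is borrowed from the analysis of Feynman integrals [17], [6]. The comparison of exponents extends the classical fact that the faces of a planar acyclic network with one source and one sink, both on the outer face, are each bounded by two directed paths [16].

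Section 2 describes the estimators, and Section 3 states the rates. Section 4 applies them to activity networks and to a single-server queue. Section 5 concludes, and the appendix contains the proofs of the theorems.

## 2 Conditional Estimators on a Network

Let $G=(V,E)$ be a finite directed acyclic graph, possibly with parallel arcs, in which every vertex is reachable from a root $s$. Put $V'=V\setminus\{s\}$. Paths are directed, whereas cycles and connectivity ignore orientation. We assume that $G$ contains a cycle.

A set $R$ of $d$ arcs has random lengths $X_e$, and the remaining arcs, forming $E_0$, have fixed lengths. For arc lengths $x$, let $T_v(x)$ be the length of a longest path from $s$ to $v$, and put $T=(T_v)_{v\in V'}$. The following conditions are in force throughout.

(A.1) No cycle consists entirely of deterministic arcs.

(A.2) The $X_e$ are independent, with distribution functions $F_e$ and densities $f_e$ vanishing outside $\Omega_e$. Either $\Omega_e=\mathbb R$ and $\rho_e(x)=2+x^2$, or $\Omega_e=\pm(0,\infty)$ and $\rho_e(x)=|x|+1/|x|$. In both cases $f_e\le C\exp(-c\log^2\rho_e)$ for some $c,C>0$.

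**Remark 1.** *Normal, exponential and uniform lengths satisfy (A.2) with $\Omega_e=\mathbb R$. Log-normal lengths satisfy it with $\Omega_e=(0,\infty)$.*

Call a function of $(x,\tau)\in\prod_{e\in R}\Omega_e\times\mathbb R^{V'}$ *tempered* if it is $C^\infty$, and it and each of its derivatives are bounded by a power of $(2+|\tau|)\prod_e\rho_e(x_e)$. An estimator $H(X)$ has *order $\kappa=0$* if

$$H(x)=\Psi(x,T(x)),\tag{1}$$

and *order $\kappa=1$* if

$$H(x)=\Psi_0(x,T(x))+\sum_{e\in R}\gamma_e(x_e)\frac{\partial}{\partial x_e}\big[\Psi(x,T(x))\big],\tag{2}$$

where $\Psi$, $\Psi_0$ and the $\gamma_e$ are tempered.

**Example 1.** *Split the vertices of an activity network into a set closed under ancestors and its complement, which contains the sink. Integrate out the arcs $e=(e^-,e^+)$ crossing this cut, and suppose that they are normal or log-normal. The conditional distribution function of the completion time is*

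$$\prod_{e\in\mathrm{cut}}F_e\big(z-T_{e^-}-T'_{e^+}\big),$$

*where $T'_v$ is the longest-path length from $v$ to the sink; see [8]. Delete the cut, reverse the arcs beyond it, and identify the sink with $s$. The product then has the form (1).*

*CGLR multiplies it by a weight, and has order 0 if the weight is a tempered function of the simulated arcs. SPA with respect to $z$ also has order 0. SPA with respect to a parameter $\theta$ with tempered $\partial X_e/\partial\theta=\gamma_e(X_e)$ has order 1.*

We generate $X_e$ as $F_e^{-1}(U_e)$ or $F_e^{-1}(1-U_e)$. The vectors $U$ are the $m=2^\nu$ points of a $(t,\nu,d)$-net in base 2 under nested uniform scrambling. The net property means that each dyadic box of volume $2^{t-\nu}$ contains $2^t$ points. The linear scrambling of Matoušek [10], used in [15], gives the same variance [13].

Write $\mathrm{Var}_m(H)$ for the variance of the resulting average. The network, the estimator and $t$ are fixed, and all bounds are for sufficiently large $m$. Positive constants $c,C$ depend on neither $m$ nor the net, and $\asymp$ denotes two-sided bounds with such constants.

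## 3 Variance Rates

### 3.1 Upper Bound

For a subgraph $B$, let $|B|$ be its number of arcs and $p(B)$ its number of random arcs. Its cycle rank $r(B)$ is the number of arcs, minus the number of vertices, plus the number of connected components.

A *bundle* is a subgraph with at least two arcs, one source $a$ and one sink $b$, in which no other vertex lies on every $a$–$b$ path. Equivalently, it is a 2-connected subgraph with one source and one sink, where two parallel arcs count as 2-connected. Define

$$\alpha_\kappa:=\min_{B\text{ a bundle}}\frac{r(B)+2-2\kappa}{p(B)},\qquad\kappa=0,1.\tag{3}$$

**Theorem 1.** *Under (A.1) and (A.2), let $H$ have order $\kappa$. If $\alpha_\kappa<1$, then*

$$\mathrm{Var}_m(H)\le Cm^{-1-\alpha_\kappa}(\log m)^{r(G)-1},$$

*and the logarithmic factor can be omitted when exactly one bundle attains (3). If $\alpha_\kappa\ge1$, then $\mathrm{Var}_m(H)=O(m^{-2+\epsilon})$ for every $\epsilon>0$.*

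To interpret (3), note that a net resolves $p$ coordinates jointly down to scale $\varepsilon=m^{-1/p}$. The cells near which all paths of $B$ are tied occupy a fraction $\varepsilon^{r}$ of the cube. On them, the squared unresolved fluctuation has size $\varepsilon^{2-2\kappa}$. The theorem shows that no other singularity, and no unequal choice of scales, gives a smaller exponent.

### 3.2 Comparison of the Exponents

A bundle of rank one is a pair of internally disjoint paths with common endpoints. Call it a *bypass*, and let $L$ be the largest number of random arcs in a bypass.

**Theorem 2.** *We have $\alpha_1=1/L$, and only bypasses attain this minimum. Moreover,*

$$\frac{r(G)+2}{r(G)+1}\cdot\frac2L\ \le\ \alpha_0\ \le\ \frac3L.$$

*In particular, $2\alpha_1<\alpha_0\le3\alpha_1$.*

Both bounds are attained. For $q\ge2$ parallel chains of $\ell$ random arcs each, $L=2\ell$ and $\alpha_0=(q+1)/(q\ell)$. The unique minimizer for $\alpha_0$ is the whole network. For $q\ge3$, the simultaneous tie of all $q$ chains therefore gives a smaller exponent than the value $3/(2\ell)$ of any single kink.

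### 3.3 Lower Bound

Let $B$ be a bundle with source $a$ and sink $b$. A *tie point* $x^0$ assigns lengths to its random arcs so that all $a$–$b$ paths in $B$ have equal length. It is *regular* if the following two conditions hold.

- Each $f_e$, $e\in B\cap R$, is continuous and positive near $x_e^0$.
- Given these lengths, almost surely, for every $v$, all longest paths to $v$ use the same arcs outside $B$.

The second condition is automatic when all arcs outside $B$ are random. Let $\mathcal E_v$ be the event that the longest paths to $v$ contain an $a$–$b$ path of $B$. With $\Psi$ as in (1) or (2), put

$$\Lambda(x^0):=\mathbb E\Big[\sum_{v\in V'}\mathbf 1_{\mathcal E_v}\,\frac{\partial\Psi}{\partial\tau_v}(X,T(X))\ \Big|\ X_B=x^0\Big],$$

where $X_B=(X_e)_{e\in B\cap R}$.

**Theorem 3.** *Under (A.1) and (A.2), let $H$ have order $\kappa$ and let $B$ attain (3). Suppose that every cycle of $B$ has at least two random arcs, and that $\Lambda(x^0)\ne0$ at some regular tie point. If $\kappa=1$, suppose also that $\gamma_e(x_e^0)$ has different sums over the random arcs of the two paths of $B$. Then*

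$$\mathrm{Var}_m(H)\ge cm^{-1-\alpha_\kappa}.$$

A particular net may integrate a given Haar level exactly, and the coefficients of $H$ at a given level may vanish by symmetry. The proof handles both possibilities by finding a whole box of levels on which the net is no better than Monte Carlo, up to a factor of two.

## 4 Applications

### 4.1 Gradient of the Completion Time Distribution

Suppose that $G$ has a single sink $v_*$ and that all lengths are log-normal, $X_e=\exp(\mu_e+\sigma_eZ_e)$ with $Z_e$ standard normal. The project ends with one further independent log-normal activity, with distribution function $F_0$ and density $f_0$, which is integrated out. For $z>0$, the derivative in $\mu_e$ of the probability of completion by time $z$ has the estimators

$$H_e^{\mathrm{CGLR}}=F_0(z-T_{v_*})\frac{Z_e}{\sigma_e},\qquad H_e^{\mathrm{SPA}}=X_e\frac{\partial}{\partial X_e}F_0(z-T_{v_*}).$$

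Here GLR coincides with the classical likelihood ratio method.

**Corollary 1.** *For every such network and every $z>0$,*

$$\sum_e\mathrm{Var}_m(H_e^{\mathrm{SPA}})=m^{-1-1/L+o(1)}.$$

*The corresponding sum for CGLR is $m^{-1-\alpha_0+o(1)}$ if $\alpha_0<1$, and $O(m^{-2+\epsilon})$ for every $\epsilon>0$ otherwise. In either case, CGLR has the smaller total variance by a power of $m$.*

*Proof.* The upper bounds follow from Theorem 1, since $L\ge2$. For the lower bounds, take a minimizing bundle $B$ and an arc $e\in B$. Choose numbers $\pi_v$ that increase strictly along arcs, with $\pi_s=0$ and $\pi_{v_*}<z$. Give each arc of $B$ its increment of $\pi$ as length. This is a regular tie point, and rescaling $\pi$ ensures that $Z_e\ne0$.

Fix a path from $s$ to $a$ and a path from $b$ to $v_*$. With positive probability, their arcs are just shorter than their increments, and all other arcs outside $B$ are shorter than half their increments. Then $\mathcal E_{v_*}$ occurs and $T_{v_*}<z$. Thus $\mathbb E[f_0(z-T_{v_*})\mathbf 1_{\mathcal E_{v_*}}\mid X_B=x^0]>0$, and $\Lambda\neq0$ for both estimators.

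For SPA, only $\gamma_e(x)=x$ is nonzero, so the two sums in Theorem 3 differ. The last assertion follows from Theorem 2. □

### 4.2 Stochastic Activity Network

In the network of [15, Section 4.1], $X_1,X_2,X_3$ are exponential with rates $\lambda_i$, and $X_4,X_5,X_6$ are log-normal. Activity 6 is integrated out, and $z>0$ exceeds the length of the deterministic seventh activity. Put

$$T=\max(X_1+X_4,\ X_2+X_5,\ X_1+X_3+X_5).$$

The SPA density estimator and the two CGLR density estimators of [15] are, respectively,

$$f_6(z-T),\qquad-F_6(z-T)\sum_{i=4,5}\frac{1+Z_i/\sigma_i}{X_i},\qquad\sum_{i=1,2}\lambda_i\big[F_6(z-T|_{X_i=0})-F_6(z-T)\big].$$

**Corollary 2.** *Each of these three estimators has $\mathrm{Var}_m\asymp m^{-7/4}$.*

*Proof.* The bundles are $\{1,2,3\}$, $\{3,4,5\}$, $\{1,2,4,5\}$ and $\{1,\dots,5\}$. Their ratios in (3) for $\kappa=0$ are $1$, $1$, $3/4$ and $4/5$. So $B=\{1,2,4,5\}$ is the unique minimizer.

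If arc 1 or arc 2 is made deterministic, then $\alpha_0=1$. The two terms with $X_i=0$ therefore have variance $O(m^{-2+\epsilon})$, and the triangle inequality for standard deviations lets us discard them.

Take $x_1+x_4=x_2+x_5=\tau\in(0,z)$ with $x_4>x_5$. Then $\Lambda=\mathbb P(X_3<x_4-x_5)\,\partial_\tau\Psi(x^0,\tau)$. This is nonzero for all three estimators if $f_6'(z-\tau)\ne0$ and $x_4,x_5$ are small. Theorems 1 and 3 apply. □

### 4.3 Single-Server Queue

Let $W_1=0$ and $W_i=\max(0,W_{i-1}+S_{i-1}-A_i)$. The service times $S_i=\exp(\theta+\sigma_1Z_i)$ and the interarrival times $A_i$ are independent and log-normal. Let $\bar F_A$ and $f_A$ be the survival function and density of $A_n$, and put $T=W_{n-1}+S_{n-1}$. The estimators of $\partial\mathbb P(W_n\le z)/\partial\theta$ in [15] are

$$H^{\mathrm{CGLR}}=\frac{\bar F_A(T-z)}{\sigma_1}\sum_{i<n}Z_i,\qquad H^{\mathrm{SPA}}=\sum_{i<n}S_i\frac{\partial}{\partial S_i}\bar F_A(T-z).$$

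**Corollary 3.** *For every $n\ge4$ and $z>0$,*

$$\mathrm{Var}_m(H^{\mathrm{CGLR}})\asymp m^{-1-3/(2n-4)},\qquad\mathrm{Var}_m(H^{\mathrm{SPA}})\asymp m^{-1-1/(2n-4)}.$$

*Proof.* Join $s$ to vertices $1,\dots,n-1$ by deterministic arcs of length zero. Join $i$ to $i+1$ by a path of two arcs with lengths $S_i$ and $-A_{i+1}$. Append an arc of length $S_{n-1}$ at vertex $n-1$. The longest path to its head has length $T$.

Each bundle consists of the chain between some $i<j$, the arcs from $s$ to $i$ and $j$, and possibly further deterministic arcs. For both orders, the unique minimizer is the bypass with $i=1$ and $j=n-1$, which has $2n-4$ random arcs.

Choose $\sum_{i\le n-2}(S_i-A_{i+1})=0$, with all shorter nonempty initial sums positive. This is a regular tie point, at which $T=S_{n-1}$. For SPA, $\Lambda=-\mathbb Ef_A(S_{n-1}-z)<0$, and the two sums of $\gamma_e$ differ by $\sum_{i\le n-2}S_i>0$. For CGLR,

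$$\Lambda=-\sigma_1^{-1}\,\mathbb E\Big[f_A(S_{n-1}-z)\Big(\sum_{i\le n-2}Z_i+Z_{n-1}\Big)\Big],$$

where the first $n-2$ of the $Z_i$ are fixed by the tie point. Scaling the tie point by a positive factor preserves regularity and shifts their sum. Hence $\Lambda\ne0$ for all but one factor. □

For $n=10$, the orders are $m^{-19/16}$ and $m^{-17/16}$. At $m=2^{13}$, Peng et al. [15] observe an advantage for CGLR when $z\le15$, and an advantage for SPA at larger $z$. Corollary 3 shows that at each fixed $z$, any advantage of SPA disappears as $m$ grows.

## 5 Conclusions

On a fixed acyclic network, under the stated smoothness and nondegeneracy conditions, the variance exponent of a conditional estimator is given by (3) whenever that number is below one. For a parameter of the simulated arcs, differentiating before conditioning replaces $\alpha_1$ by $\alpha_0$, which is larger by a factor in $(2,3]$. For density estimation, both orders of operation are governed by $\alpha_0$.

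We have not determined the power of the logarithm when several bundles attain the minimum, nor the exact rate when $\alpha_\kappa\ge1$. The results do not cover integrating out an activity with a nonsmooth distribution function, or the jump-diffusion barrier option of [15]. The constants depend on the network and may be large.

## A Appendix

### Preliminaries

Write $\langle\xi\rangle=1+|\xi|$. For $\tau\in\mathbb R^{V'}$, set $\tau_s=0$ and $(\nabla\tau)_e=\tau_{e^+}-\tau_{e^-}$, where $e^-$ and $e^+$ are the tail and head of $e$. The space of *circulations* is $\mathcal C=\ker\nabla^\top\subset\mathbb R^E$. Those supported on $B$ form a space of dimension $r(B)$, spanned by the signed indicators of its cycles. Put

$$\xi(v)=\sum_{e:\,e^+=v}\xi_e,\qquad D_v=\sum_{e:\,e^+=v}\frac{\partial}{\partial x_e}.$$

Let $P_k$ average over dyadic intervals of length $2^{-k}$. Set $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$. For $k\in\mathbb N_0^R$, let $\Delta_k=\bigotimes_e\Delta_{k_e}$ and $|k|=\sum_ek_e$. Let $h$ be $H$ expressed as a function of the uniforms. Reflecting a coordinate does not change $\|\Delta_kh\|_2$, so we may assume $X_e=F_e^{-1}(U_e)$.

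Owen's formula [11] states that

$$\mathrm{Var}_m(H)=\frac1m\sum_{k\ne0}\Gamma_k\|\Delta_kh\|_2^2,\qquad\Gamma_k=\frac1m\sum_{i,i'}\prod_{e:\,k_e>0}\big(2I^{ii'}_{e,k_e}-I^{ii'}_{e,k_e-1}\big).\tag{4}$$

Here $I^{ii'}_{e,j}$ indicates that points $i$ and $i'$ share their first $j$ binary digits in coordinate $e$. We have $0\le\Gamma_k\le2^t3^d$, and $\Gamma_k=0$ when $0<|k|\le\nu-t$ [12].

### Proof of Theorem 1

Put $\omega_e=\exp(-\log^{3/2}\rho_e)$ on $\Omega_e$, and zero elsewhere. It and its derivatives decay faster than every power of $\rho_e$. By (A.2), $f_e\le C_q\omega_e^q$ for every $q$. Define $\widetilde H=H\prod_e\omega_e$. For $0<\beta<1$, let

$$w(\xi)=\prod_{e\in R}\langle\xi_e\rangle,\qquad W(\xi)=\min\{1,(w(\xi)/m)^\beta\}.$$

The first lemma passes from Haar coefficients to the Fourier transform $\mathcal F$.

**Lemma 1.** *We have $\mathrm{Var}_m(H)\le Cm^{-1}\int_{\mathbb R^R}|\mathcal F\widetilde H|^2W\,d\xi$.*

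*Proof.* Fix one coordinate, drop its index, and put $Sg=(g/\omega)\circ F^{-1}$. Since $f/\omega^2$ is bounded, $S$ is bounded from $L^2(\mathbb R)$ to $L^2(0,1)$.

Suppose that $g$ is real, that $\mathcal Fg$ is supported in $[-2^j,2^j]$, and that $k>j\ge0$. For $0<\delta<1$, let $g_1$ equal $g/\omega$ on the interval $\{\omega\ge\delta\}$ and zero elsewhere. The remainder $g/\omega-g_1$ has squared $L^2(f)$ norm at most $C_q\delta^q\|g\|_2^2$.

The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ bounds the sum of the squared oscillations of $g_1$ over disjoint intervals by twice the total variation of $g_1|g_1|$. That variation is at most

$$C\delta^{-3}\big(\|g\|_2\|g'\|_2+\|g\|_2^2\big)\le C\delta^{-3}2^j\|g\|_2^2.$$

Here we used the boundedness of $\omega'$, and $\|g\|_\infty^2\le2\|g\|_2\|g'\|_2$ at the two endpoints. Each dyadic interval of level $k-1$ has length $2^{1-k}$, so

$$\|\Delta_kSg\|_2^2\le C_q\big(\delta^{-3}2^{j-k}+\delta^q\big)\|g\|_2^2.$$

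Fix $\beta'\in(\beta,1)$, and take $\delta=2^{-(k-j)(1-\beta')/3}$ and $q$ large. Together with the boundedness of $S$, this gives

$$\|\Delta_kSg\|_2^2\le C\min\{1,2^{-\beta'(k-j)}\}\|g\|_2^2\qquad\text{for all }k,j\ge0.$$

Decompose an arbitrary $g$ into dyadic frequency bands. Young's inequality for sequences gives

$$\sum_k2^{\beta k}\|\Delta_kSg\|_2^2\le C\int\langle\xi\rangle^\beta|\mathcal Fg|^2\,d\xi.$$

This estimate and the $L^2$ estimate are bounds between Hilbert spaces. They therefore hold for the tensor product over $e\in R$, with weights $2^{\beta|k|}$ and $w^\beta$.

Apply the weighted estimate to the part of $\widetilde H$ with frequencies in $\{w\le m\}$, and the $L^2$ estimate to the rest. This yields $\sum_{|k|>\nu-t}\|\Delta_kh\|_2^2\le C\int|\mathcal F\widetilde H|^2W$. Now use (4). □

In the next lemma, all arc lengths are treated as variables.

**Lemma 2.** *Let $\phi(x,\tau)$ be a Schwartz function, or a smooth function whose support in $x$ lies in a fixed compact set. Then*

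$$\int_{\mathbb R^E}\phi(x,T(x))\,dx=\int_{\mathbb R^{V'}}\int_{x\le\nabla\tau}\Big(\prod_{v\in V'}D_v\Big)\phi(x,\tau)\,dx\,d\tau.\tag{5}$$

*In the Schwartz case, for every $N$,*

$$\big|\mathcal F[\phi(\cdot,T(\cdot))](\xi)\big|\le C_N\langle\nabla^\top\xi\rangle^{-N}K(\xi),\qquad K(\xi):=\frac{\prod_{v\in V'}\langle\xi(v)\rangle}{\prod_{e\in E}\langle\xi_e\rangle}.\tag{6}$$

*Proof.* Expanding $\prod_vD_v$ amounts to choosing one incoming arc at each vertex, that is, a spanning tree directed away from $s$. For a given tree, the inner integral equals the integral of $\phi$ over the face where $x_e=(\nabla\tau)_e$ on the tree and $x_e\le(\nabla\tau)_e$ elsewhere. On this face, $T(x)=\tau$.

The map from $\tau$ to the lengths of the tree arcs is triangular with determinant one. As $\tau$ varies, the face sweeps out the set of $x$ for which the tree consists of longest paths. These sets partition $\mathbb R^E$ up to null sets. This proves (5).

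Apply (5) to $e^{-i\xi\cdot x}\phi$. This replaces $D_v$ by $D_v-i\xi(v)$. Expand the product, substitute $x=\nabla\tau-y$, and integrate over $\tau$. The result is a sum over $U\subseteq V'$ of terms

$$\prod_{v\in U}\big(-i\xi(v)\big)\int_{[0,\infty)^E}e^{i\xi\cdot y}\,g_U(y,\nabla^\top\xi)\,dy,$$

where each $g_U$ is Schwartz in both arguments. Integrating by parts once in every $y_e$ with $|\xi_e|\ge1$ gives (6). □

Call $v$ a *through vertex* of $B$ if some cycle of $B$ uses both an incoming and an outgoing arc of $v$. Let $\mathrm{th}(B)$ be the number of such vertices. For a nonempty union of cycles $B$, define

$$g(B)=2|B|-r(B)-2\,\mathrm{th}(B)-2\kappa.$$

**Lemma 3.** *We have $g(B)\ge\alpha_\kappa p(B)$. If exactly one bundle attains (3), equality is possible only for that bundle.*

*Proof.* Over 2-connected components, $|B|$, $r$ and $p$ are additive, and $\mathrm{th}$ is subadditive. Hence $g$ is superadditive, and it suffices to treat a 2-connected $B$. Let it have $q_-$ sources and $q_+$ sinks. None of these is a through vertex, so

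$$g(B)\ge r(B)+2q_-+2q_+-2-2\kappa\ge r(B)+q_--1+(2-2\kappa)q_+.\tag{7}$$

*Reduction to one source.* For every $v\ne s$ with no incoming arc in $B$, add one incoming arc of $G$. In the resulting graph every vertex is reachable from $s$, and the rank is $r(B)+q_--1$. Let $B^*$ be its 2-connected component containing $B$.

All paths from $s$ enter $B^*$ at the same vertex $a$, so every vertex of $B^*$ is reachable from $a$ within $B^*$. A sink of $B^*$ has at least two incoming arcs, so it is a sink of $B$. It remains to prove

$$\alpha_\kappa p(B^*)\le r(B^*)+(2-2\kappa)q_+.\tag{8}$$

*Covering $B^*$ by bundles.* Work within $B^*$. Fix a topological order and a spanning tree directed away from $a$. Say that $u$ *dominates* $u'\ne u$ if every path from $a$ to $u'$ contains $u$. We grow a vertex set $A$ that is closed under ancestors, starting from $\{a\}$.

Among the vertices outside $A$ that are not dominated by any vertex outside $A$, let $b$ be the last. We claim that $b$ is a sink. Every proper descendant $u'$ of $b$ has a dominator outside $A$; let $u$ be the earliest one. By transitivity, $u$ has no dominator outside $A$, so $u$ is not later than $b$. If $u\ne b$, then $u$ dominates $b$, because every path to $b$ extends to $u'$. Hence $u=b$. Thus $b$ dominates all its proper descendants. If there were any, $b$ would be a cut vertex, which proves the claim.

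Let $A'$ consist of $b$ and its ancestors outside $A$. Take all arcs with head in $A'$, together with the tree paths from $a$ to those of their tails that lie in $A$. This graph has source $a$, sink $b$, and rank $\sum_{v\in A'}(\mathrm{indeg}(v)-1)$.

No vertex of $A'\setminus\{b\}$ lies on all its $a$–$b$ paths. Indeed, some path in $B^*$ avoids that vertex, and its initial segment in $A$ can be replaced by a tree path. So the last vertex before $b$ common to all $a$–$b$ paths lies in $A$, and the part preceding it is a tree path. Deleting that part leaves a bundle of the same rank which contains every arc with head in $A'$. By (3),

$$\alpha_\kappa\,\#\{e\in R\cap B^*:e^+\in A'\}\le\sum_{v\in A'}(\mathrm{indeg}(v)-1)+2-2\kappa.$$

Add $A'$ to $A$ and repeat. Each step adds exactly one sink, so summing over the steps proves (8).

*Equality.* Equality forces $q_-=1$ in (7). Then $r(B^*)\le r(B)$, so $B^*=B$. Each of the $q_+$ bundles constructed above must attain (3), and they have different sinks. If the minimizer is unique, then $q_+=1$ and $B$ is that minimizer. □

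*Reduction to circulations.* By the product rule, $\widetilde H$ is a finite sum of functions $\phi(x,T(x))$ and, when $\kappa=1$, of their first derivatives in random coordinates. We may take each $\phi$ to be Schwartz on $\mathbb R^E\times\mathbb R^{V'}$. To do so, insert a smooth cutoff around the fixed lengths of the arcs in $E_0$. Also insert a smooth cutoff in $|\tau|^2/(1+|x|^2)$ that equals one on the graph of $T$.

Fixing the lengths in $E_0$ amounts to Fourier inversion in $\xi_{E_0}$. By (A.1), $\nabla^\top$ is injective on $\mathbb R^{E_0}$. Hence $\int\langle\nabla^\top\xi\rangle^{-N}d\xi_{E_0}$ is bounded uniformly in $\xi_R$ for large $N$. The Cauchy–Schwarz inequality and (6) give, for every $N$,

$$\int_{\mathbb R^R}|\mathcal F\widetilde H|^2W\le C_N\int_{\mathbb R^E}\langle\nabla^\top\xi\rangle^{-N}K(\xi)^2\langle\xi\rangle^{2\kappa}W(\xi)\,d\xi.$$

Write $\xi=\zeta+\eta$ with $\zeta\in\mathcal C$ and $\eta\perp\mathcal C$, so that $|\nabla^\top\xi|\asymp|\eta|$. Replacing $\xi$ by $\zeta$ in the last three factors costs at most a fixed power of $\langle\eta\rangle$. Integrating out $\eta$ and using Lemma 1, we obtain

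$$\mathrm{Var}_m(H)\le\frac Cm\int_{\mathcal C}K(\zeta)^2\langle\zeta\rangle^{2\kappa}W(\zeta)\,d\zeta.\tag{9}$$

*Power counting.* For $\zeta\in\mathcal C$ and $j\ge1$, let $B_j$ be the union of the cycles all of whose arcs satisfy $|\zeta_e|\ge2^j$. Then $B_1\supseteq B_2\supseteq\cdots$, and the chain is eventually empty.

For any arc set $S$, linear algebra shows that $\zeta$ is within $C\max_{e\notin S}|\zeta_e|$ of a circulation supported on $S$. Thus $\zeta$ is within $C2^j$ of a circulation supported on $B_j$. Such a circulation has zero inflow at every vertex that is not a through vertex of $B_j$. With $l_e=\#\{j:e\in B_j\}$, it follows that

$$\langle\zeta_e\rangle\asymp2^{l_e},\qquad\prod_v\langle\zeta(v)\rangle\le C2^{\sum_j\mathrm{th}(B_j)},\qquad\langle\zeta\rangle\le C2^{\#\{j:B_j\ne\emptyset\}}.$$

Choose a spanning tree of $G$ that contains a maximal forest of each $B_j$, building it from the smallest set outward. The values of $\zeta$ on the remaining arcs are linear coordinates on $\mathcal C$, and exactly $r(B_j)$ of these arcs belong to $B_j$. The set of $\zeta$ with a given chain therefore has volume at most $C2^{\sum_jr(B_j)}$.

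Let $B^1\supsetneq\cdots\supsetneq B^k$ be the distinct nonempty members of the chain, with multiplicities $a_i\ge1$. Their ranks decrease strictly, so $k\le r(G)$. Put $M=\sum_ia_ip(B^i)$, and note that $p(B^i)\ge1$ by (A.1). The contribution of the chain to the integral in (9) is at most

$$C\,2^{-\sum_ia_ig(B^i)}\min\{1,2^{\beta(M-\nu)}\}.\tag{10}$$

There are finitely many choices of $B^1,\dots,B^k$, so it remains to sum over the $a_i$.

Suppose that $\alpha=\alpha_\kappa<1$. Take $\beta\in(\alpha,1)$ and $\delta=\min(\alpha,\beta-\alpha)$. Then (10) is at most

$$Cm^{-\alpha}\,2^{-\delta|M-\nu|}\prod_i2^{-a_i(g(B^i)-\alpha p(B^i))}.$$

By Lemma 3, each difference $g(B^i)-\alpha p(B^i)$ is nonnegative. Let $\lambda$ of them vanish. If $\lambda\ge1$, the sum over those $\lambda$ multiplicities is $O(\nu^{\lambda-1})$, uniformly in the others. The sums over the others are geometric. Now $\lambda\le r(G)$ in general, and $\lambda\le1$ when the minimizer is unique. This proves the first assertion.

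If $\alpha_\kappa\ge1$, then (10) is at most $Cm^{-\beta}2^{-(1-\beta)M}$ for any $\beta\in(0,1)$. This is summable over the $a_i$, which proves the second assertion. □

### Proof of Theorem 2

We show that *a bundle $B$ of rank $r$ contains $r+1$ bypasses, counted with repetition, that together cover each arc at least twice.*

Process the vertices of $B$ in topological order. The *frontier* is the set of arcs from processed to unprocessed vertices. We maintain a loopless 2-edge-connected multigraph whose nodes are the frontier arcs; we call its edges *links*. Each link carries two paths that start at a common vertex, share no other processed vertex, and end with the two frontier arcs joined by the link.

The source $a$ has at least two outgoing arcs. Join them in a cycle of links, each carrying the corresponding pair of one-arc paths.

Now process a vertex $v\ne a,b$, with incoming arcs $I$ and outgoing arcs $o_1,\dots,o_q$. A link with both ends in $I$ carries a completed bypass; record it and remove the link. Contract $I$ to one node. The set $I$ is not the whole frontier, since some $a$–$b$ path avoids $v$. The contracted multigraph is therefore 2-edge-connected with at least two nodes, and it has a cycle through the contracted node.

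Replace that node by the path $o_1,\dots,o_q$, whose $q-1$ new links carry the pairs $(o_i,o_{i+1})$. Attach one of the two links of the chosen cycle at that node to $o_1$, and every other link at that node to $o_q$. Extend the carried paths accordingly. The new links lie on a cycle, and contracting them recovers a 2-edge-connected multigraph, so the invariant is preserved.

At $b$, record all remaining links. The number of recorded bypasses is

$$\mathrm{outdeg}(a)+\sum_{v\ne a,b}(\mathrm{outdeg}(v)-1)=r+1.$$

Every arc was at some time a node of degree at least two, so it is covered at least twice.

Consequently $2p(B)\le(r+1)L$, and

$$\frac r{p(B)}\ge\frac{2r}{r+1}\cdot\frac1L,\qquad\frac{r+2}{p(B)}\ge\frac{r+2}{r+1}\cdot\frac2L.$$

The first bound is at least $1/L$, and strictly larger when $r>1$. In the second, $r\le r(G)$. A bypass with $L$ random arcs gives $\alpha_1\le1/L$ and $\alpha_0\le3/L$. □

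### Proof of Theorem 3

Write $p=p(B)\ge2$ and $r=r(B)$. Put $\bar H(x)=\mathbb E[H\mid X_B=x]$, and let $\bar h$ be the same function of the $p$ uniforms. For $k$ supported on $B\cap R$, we have $\|\Delta_kh\|_2=\|\Delta_k\bar h\|_2$.

*Step 1: a box of levels with no gain.* Fix an integer $Q\ge1$. Let $N(l)$ count the ordered pairs of net points whose projections on $B\cap R$ share a dyadic cube of side $2^{-l}$. The function $N$ is nonincreasing, and $m\le N(l)\le2^tm$ for $l\ge l_0=\lceil\nu/p\rceil$. Hence some $l=l_0+iQ$ with $0\le i<2^{t+1}$ satisfies $N(l)-N(l+Q)\le m/2$.

Let $k$ have all its coordinates on $B\cap R$ in $(l,l+Q]$, and its other coordinates zero. In (4), a pair sharing a cube of level $l+Q$ contributes $1$. A pair not sharing a cube of level $l$ contributes $0$. Every other pair contributes at least $-1$. Thus $\Gamma_k\ge1/2$, and

$$\mathrm{Var}_m(H)\ge\frac1{2m}\big\|(P_{l+Q}-P_l)^{\otimes p}\,\bar h\big\|_2^2,\qquad2^{-l}\asymp m^{-1/p}.\tag{11}$$

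*Step 2: the singularity involves all $p$ coordinates.* For $y\in\mathbb R^p$, let $M_{uu'}(y)$ be the length of a longest $u$–$u'$ path in $B$, with deterministic arcs given length zero. If $\kappa=0$, put $\mathcal M=M_{ab}$. If $\kappa=1$, then $B$ is a bypass by Theorem 2; put $\mathcal M=\mathbf 1\{\ell>0\}$, where $\ell(y)$ is the difference of the lengths of its two paths.

We claim that the distribution $\partial_1\cdots\partial_p\mathcal M$ is nonzero. For $\kappa=1$, it is $\pm\delta^{(p-1)}(\ell)$.

For $\kappa=0$, first treat every arc of $B$ as a variable, and put $\partial_B=\prod_{e\in B}\partial_{x_e}$. Apply (5) to the network $B$ with $\phi=\tau_b\,\partial_B\varphi(x)$, where $\varphi\in C_c^\infty$. This gives

$$\int M_{ab}\,\partial_B\varphi\,dx=\int\tau_b\Big(\prod_{v\ne a}D_v\varphi\Big)(\nabla\tau)\,d\tau=-\int\Big(\prod_{v\ne a,b}D_v\varphi\Big)(\nabla\tau)\,d\tau.\tag{12}$$

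The last step is an integration by parts in $\tau_b$, using that $b$ is a sink.

For each of the $q$ internal vertices $v$, the difference of a path through $v$ and a path avoiding $v$ is a circulation with nonzero inflow at $v$. A generic circulation $\zeta$ on $B$ therefore has $\zeta(v)\ne0$ at all of them. Take $\varphi=(\zeta\cdot x)^q\varphi_0$, with $\varphi_0\ge0$ and $\varphi_0(0)>0$. Since $\zeta\cdot\nabla\tau=0$, the value of (12) is

$$-q!\prod_{v\ne a,b}\zeta(v)\int\varphi_0(\nabla\tau)\,d\tau\ne0.$$

By (A.1), any lengths of the deterministic arcs can be cancelled by subtracting some $\nabla\pi$. So for any such lengths, the longest-path function is a translate of $\mathcal M$ plus a constant. If $\partial_1\cdots\partial_p\mathcal M$ vanished, (12) would vanish too. The claim follows.

Put $J=\mathrm{diag}(1/f_e(x_e^0))$ and $\eta=1/(8p)$. For $\vartheta\in[\eta,1-\eta]^p$, define $\mathcal M_\vartheta(y)=\mathcal M(J(y-\vartheta))$ on the unit cube. Since $\mathcal M$ is homogeneous, its mixed derivative is nonzero in every neighborhood of the origin. So $\mathcal M_\vartheta$ is not a sum of functions that each omit a coordinate. Equivalently, $(\mathrm{Id}-P_0)^{\otimes p}\mathcal M_\vartheta\ne0$.

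Let $\Pi_Q=(P_Q-P_0)^{\otimes p}$. The norms $\|\Pi_Q\mathcal M_\vartheta\|_2$ are continuous in $\vartheta$ and nondecreasing in $Q$, with positive limits. By compactness, we can fix $Q$ so that they are bounded below by a positive constant. Use this $Q$ in Step 1.

*Step 3: rescaling near a tie.* Let $\mathcal T$ be the affine space of tie points, and put $\varepsilon=2^{-l}$. Call a dyadic cube of side $\varepsilon$ *centered at* $x\in\mathcal T$ if it contains $(F_e(x_e))_e$ at a relative position $\vartheta\in[\eta,1-\eta]^p$. We claim that, for a small ball $\mathcal P\subset\mathcal T$ around $x^0$ and all large $l$, each cube $I$ centered at a point of $\mathcal P$ satisfies

$$\big\|(P_{l+Q}-P_l)^{\otimes p}\,\bar h\big\|_{L^2(I)}^2\ge c\,\varepsilon^{p+2-2\kappa}.\tag{13}$$

By compactness, it suffices to obtain a positive lower limit for the ratio of the left side to $\varepsilon^{p+2-2\kappa}$ along any sequence of centered cubes with $x^j\to x^0$, $\varepsilon_j\to0$ and $\vartheta_j\to\vartheta$. Parametrize the $j$th cube by $y\in[0,1]^p$. The corresponding lengths are $x^j+\varepsilon_jy^j(y)$, where $y^j(y)\to J(y-\vartheta)$ uniformly.

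Fix the lengths outside $B$. By regularity, almost surely, the arcs outside $B$ on a longest path to $v$ do not change in a neighborhood of $x^0$. At a tie point, all paths of $B$ with common endpoints have equal length. Hence, for large $j$,

$$T_v(x^j+\varepsilon_jy^j)=T_v(x^j)+\varepsilon_j\sum_{(u,u')}M_{uu'}(y^j),$$

where the sum is over the endpoints of the maximal segments of the path within $B$. The pair $(a,b)$ occurs exactly on $\mathcal E_v$.

For any other pair, $M_{uu'}$ is a sum of longest-path lengths of single arcs and of bundles $B'\subsetneq B$. Such a $B'$ has smaller rank than $B$, because $B$ is 2-connected. Since $B$ attains (3), it follows that $p(B')<p$. Each of these terms therefore omits a coordinate and is annihilated by $\Pi_Q$. The same holds for linear functions, since $p\ge2$.

For $\kappa=0$, the chain rule and dominated convergence now give

$$\Pi_Q\,\frac{\bar H(x^j+\varepsilon_jy^j)-\bar H(x^j)}{\varepsilon_j}\longrightarrow\Lambda(x^0)\,\Pi_Q\mathcal M_\vartheta\qquad\text{in }L^2.$$

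Domination holds because $T$ is Lipschitz, $\Psi$ is tempered, and every $\rho_e(X_e)$ has all moments.

For $\kappa=1$, every $M_{uu'}$ other than $M_{ab}$ is linear. So the only term of (2) with a nonconstant limit comes from differentiating $M_{ab}$. In the same way,

$$\Pi_Q\,\bar H(x^j+\varepsilon_jy^j)\longrightarrow\Lambda(x^0)\,\ell\big(\gamma(x^0)\big)\,\Pi_Q\mathcal M_\vartheta.$$

The coefficients are nonzero by hypothesis. Step 2 and rescaling of the cube give (13).

*Step 4: counting cubes.* The space $\mathcal T$ is defined by orthogonality of the arc lengths to the circulations on $B$. By (A.1), these equations have rank $r$ in the random coordinates, so $\dim\mathcal T=p-r$. Every cycle of $B$ has at least two random arcs, so no random coordinate is constant on $\mathcal T$.

Each $F_e(x_e)$ therefore has an absolutely continuous law when $x$ is uniform on $\mathcal P$. As $l\to\infty$, the fraction of $\mathcal P$ on which $2^lF_e(x_e)$ is within $\eta$ of an integer tends to $2\eta$. Hence at least half of $\mathcal P$ consists of points at which a cube is centered.

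One cube accounts for $(p-r)$-dimensional measure at most $C\varepsilon^{p-r}$. There are thus at least $c\varepsilon^{r-p}$ cubes satisfying (13). Summing over them in (11),

$$\mathrm{Var}_m(H)\ge\frac cm\,\varepsilon^{r+2-2\kappa}\ge c\,m^{-1-(r+2-2\kappa)/p}=c\,m^{-1-\alpha_\kappa}.\qquad\square$$
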